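\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\bS}{\mathbb S}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Kernel PCA preimages and the support of multivariate extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When kernel PCA is trained on the directions of extreme observations, its preimages have been seen to collapse onto low-dimensional sets. We identify the limit. For the Gaussian kernel with a shrinking bandwidth and a randomized spectral cutoff, the preimage map converges in measure, on the whole sphere, to the nearest-point projection onto the support of the angular measure. No eigengap, smoothness or second-order condition is needed. The result holds for every Ahlfors regular angular measure, and for every angular measure after reweighting. We then consider extremes with tail index $\alpha$ whose directions concentrate on a $p$-dimensional manifold of smoothness $\beta\ge2$, under contamination with equally heavy tails. The minimax Hausdorff rate for the manifold is shown to be $(\log n/n)^{\beta/(\alpha\beta+p)}$. A trimmed kernel PCA attains this rate with a band-limited kernel, and up to logarithms with the Gaussian kernel. Its iterated preimages approach the manifold with the same accuracy. A data-driven threshold makes the estimator adaptive to $\alpha$ and $\beta$.
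\end{abstract}

\maketitle

\section{Introduction}

The support of the angular measure of a heavy-tailed random vector describes the directions in which very large observations occur. Since such observations are scarce, much recent work looks for low-dimensional structure in this support. The structures considered include finitely many clusters \citep{JW,ADS21}, coordinate faces \citep{GSC} and linear subspaces \citep{CT,DS,BB,QZ}. Minimax bounds are available for the discrete angular measures of linear factor models \citep{Zh}. All of these structures are flat.

Kernel PCA is a natural candidate for curved structure. In the denoising procedure of \citet{Mika}, a point is lifted to a function space, projected onto the leading eigenfunctions, and returned to the data space through a preimage problem. \citet{ADS} applied this procedure to extremes. They determined the size of the perturbation of the kernel matrix in a linear factor model, and argued from the Davis--Kahan theorem that the preimages should gather near the atoms. Their experiments suggested similar behavior for contaminated models and for an angular measure on a circle. This leaves two questions. What does the preimage map converge to? Does it locate the support as accurately as the data allow? An argument based on eigengaps is poorly suited to either one, because a continuous support requires a growing number of components, with no gap after the last.

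Our first result answers the first question: the Gaussian preimage of a typical direction is, asymptotically, its nearest point in the support. The direction may lie at any distance from the support, which may have atoms, edges, crossings or fractional dimension.

Our second result answers the other question for smooth supports. We show that the preimage map contracts towards a manifold of smoothness $\beta$, down to a distance of order $h^\beta$ plus the noise level, where $h$ is the bandwidth. Thus kernel PCA exploits smoothness of every order although it fits no polynomial. For contaminated extremes this yields the rate
\begin{equation}\label{e:rate}
r_n=\Bigl(\frac{\log n}{n}\Bigr)^{\beta/(\alpha\beta+p)},
\end{equation}
and we prove a matching lower bound, including the logarithm.

To our knowledge, neither the limit of the preimage map nor the rate \eqref{e:rate} has been established before. Work on preimages has concentrated on constructing and computing them; see \citet{HR} and the affine decoder of \citet{NK}. The reconstruction error of kernel PCA was used by \citet{Hof} for novelty detection, and its sublevel sets estimate the support consistently for separating kernels \citep{DRT,RCR}. Those results do not concern preimages. In manifold estimation, \citet{AL19} obtained the rate $(\log n/n)^{\beta/p}$ plus the noise level by local polynomials, when every observation is close to the manifold. The exponent in \eqref{e:rate} can be guessed from their bound, but contamination violates their assumption, and optimality for extremes requires its own proof. Outliers were treated for $\beta=2$ by \citet{GPVW} and \citet{AL18}. We take the idea of trimming in rounds from the latter paper. We also borrow the use of polynomial approximation to localize functions of an operator \citep{BG}, the derivation of sampling inequalities from Bernstein's inequality, which goes back to Beurling, and the selection rule of \citet{Lep}. The logarithm in our lower bound has the same origin as in \citet{KZ}.

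Section 2 fixes notation. Section 3 contains two results on preimages that involve no sampling model. Section 4 applies them to extremes and states the lower bound. Section 5 comments on computation. The longer proofs are in the Appendix.

\section{Background on kernel PCA preimages}

Let $\bS$ be the unit sphere of $\RR^d$, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $d_H$ for the Hausdorff distance, and $\pi_S(w)$ for a nearest point to $w$ in a compact set $S$.

We use kernels $\kappa(x,y)=R((x-y)/h)$, where $R(z)=\int e^{i\langle\omega,z\rangle}\widehat R(\omega)\,d\omega$ and $\widehat R$ is one of two probability densities:
\[
\widehat R(\omega)\propto e^{-|\omega|^2/2}
\qquad\text{or}\qquad
\widehat R(\omega)\propto e^{-1/(1-|\omega|^2)}\one(|\omega|<1).
\]
The first gives the \emph{Gaussian} kernel $R(z)=e^{-|z|^2/2}$. We call the second \emph{band-limited}. Let $\cH$ be the reproducing kernel Hilbert space of $\kappa$ on $\RR^d$, with norm $\|\cdot\|$, and let $\phi(x)=\kappa(\cdot,x)$.

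The data are represented by a finite measure $\mu$ on $\bS$, with covariance operator $\mathscr Cf=\int f(y)\phi(y)\,\mu(dy)$. Given a cutoff $\lambda>0$, let $P$ be the orthogonal projection onto the eigenfunctions of $\mathscr C$ with eigenvalues greater than $\lambda$. The \emph{preimage} and the \emph{reconstruction error} of $w\in\bS$ are
\begin{equation}\label{e:T}
T(w)\in\operatorname*{argmin}_{v\in\bS}\|\phi(v)-P\phi(w)\|,
\qquad \rho(w)=\|\phi(w)-P\phi(w)\|.
\end{equation}
Since $\|\phi(v)\|=1$, the point $T(w)$ maximizes the function $P\phi(w)$ over $\bS$. Our results hold for every choice of maximizer. In place of an eigengap we use the inequalities
\begin{equation}\label{e:basic}
\lambda\|Pf\|^2\le\int f^2d\mu\quad(f\in\cH),
\qquad
\int f^2d\mu\le\lambda\|f\|^2\quad(Pf=0).
\end{equation}

We record two properties of the kernels for $h=1$. The space $\cH$ consists of the real functions $f(z)=\int e^{i\langle\omega,z\rangle}g(\omega)\widehat R(\omega)d\omega$ with $\|f\|^2=\int|g|^2\widehat R<\infty$. This gives the following.
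\begin{itemize}
\item[(K1)] Each derivative of $f\in\cH$ is bounded by a constant times $\|f\|$. The map $\phi$ has bounded derivatives, $\|\partial_\nu\phi(x)\|$ is the same positive number for all $x$ and all unit vectors $\nu$, and $\|\phi(x)-\phi(y)\|\ge c(|x-y|\wedge1)$.
\item[(K2)] The product of a polynomial with $R$ or with $\partial_jR$ belongs to $\cH$. Moreover, $-\nabla R(z)=zR_1(z)$, where $R$ and $R_1$ are bounded and decrease faster than any power of $|z|$.
\end{itemize}
For (K2), note that $R$ is a radial Schwartz function, and that every derivative of $\widehat R$ or of $\omega_j\widehat R$ is $\widehat R$ times an element of $L^2(\widehat R)$.

\section{The geometry of kernel PCA preimages}

\subsection{General support case}

Let $S\subset\bS$ be nonempty and compact. We assume only that $\mu$ is spread evenly over $S$ at the single scale $h\le1$. That is, for some $a>0$ and $b\ge1$,
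\begin{itemize}
\item[(A1)] $\mu(B(v,h))\le ba$ for all $v\in\RR^d$;
\item[(A2)] $\mu(B(x,h))\ge a$ for all $x\in S$;
\item[(A3)] $\mu\{y:\dist(y,S)>bh\}\le ae^{-3/h^2}$.
\end{itemize}

\begin{theorem}\label{t:global}
Consider the Gaussian kernel. For every $b\ge1$ there are $\theta_0,C>0$, depending only on $b$ and $d$, with the following property. Assume {\rm(A1)--(A3)}. Let $\lambda=\theta a$ with $\theta$ uniform on $[\theta_0/2,\theta_0]$, and let $W$ be uniform on $\bS$ and independent of $\theta$. Then for every $t\ge1$, with probability at least $1-Ct^{-2/(5d)}$,
\[
\dist(T(W),S)\le th
\qquad\text{and}\qquad
|W-T(W)|^2\le\dist(W,S)^2+th.
\]
\end{theorem}

The eigenfunctions may be spread over all of $S$, and $P\phi(w)$ may change sign. The randomization of the cutoff serves to show that the eigenvalues close to $\lambda$ carry little of the function being maximized.

The preimage formula displayed in \citet{ADS} weights each component by its eigenvalue, so that $\mathscr CP\phi(w)$ is maximized instead of $P\phi(w)$. The proof of Theorem \ref{t:global} covers this version too, and hence so does Theorem \ref{t:consistency} below. The remaining results concern the orthogonal projection in \eqref{e:T}.

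\subsection{Smooth support with noise}

Fix $L\ge2$ and an integer $1\le p\le d-2$. Let $2\le\beta\le L$ and $\ell=\lceil\beta\rceil-1$.

\begin{definition}
The class $\mathcal M_\beta$ consists of the compact $p$-dimensional submanifolds $M\subset\bS$ without boundary that have the following property. For every $x\in M$ there is a map $z\mapsto x+z+g_x(z)$ from the ball of radius $1/L$ in the tangent space at $x$ into $M$, whose image contains $M\cap B(x,1/L)$. Here $g_x$ takes values in the normal space, $g_x(0)=0$ and $Dg_x(0)=0$. The derivatives of $g_x$ up to order $\ell$ are bounded by $L$, and those of order $\ell$ are H\"older with exponent $\beta-\ell$ and constant $L$.
\end{definition}

Let $M\in\mathcal M_\beta$ and let $\mu$ be the counting measure of $y_1,\dots,y_k\in\bS$. Put $e(w)=\dist(w,M)/h$ and $\bar e(w)=e(w)\wedge1$. Choose $\vep$ and $\Lambda\ge1$ with
\begin{equation}\label{e:eps}
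\vep\ge h^{\beta-1},\qquad \int_{|\omega|>\Lambda}\widehat R(\omega)\,d\omega\le\vep^2.
\end{equation}
We may take $\Lambda=1$ for the band-limited kernel, and $\Lambda$ of order $\sqrt{\log(1/\vep)}$ for the Gaussian kernel. Call $y_i$ \emph{accurate} if $e(y_i)\le\vep$.

\begin{theorem}\label{t:smooth}
There are $c_0\in(0,1)$ and $C_1\ge1$, depending only on $d$ and $L$, with the following property. Let $N>0$, $0<h,\eta\le c_0$ and $0<\sigma\le c_0^2$. Assume \eqref{e:eps} and
\begin{itemize}
\item[(B1)] every ball $B(x,c_0h/\Lambda)$, $x\in M$, contains at least $N$ accurate points;
\item[(B2)] $\sum_{i:\,y_i\in B(v,h)}(\vep+\bar e(y_i))^2\le\eta^2N\sigma^2$ for all $v\in\RR^d$.
\end{itemize}
Take $\lambda=N\sigma^2$.

{\rm(i)} For all $w\in\bS$, we have $\rho(w)\le C_1(e(w)+\sigma)$ and $\bar e(w)\le C_1(\rho(w)+\sigma)$.

{\rm(ii)} If $e(w)\le c_0$, then
\[
|T(w)-\pi_M(w)|\le C_1\bigl(\eta+h+e(w)\bigr)\dist(w,M)+C_1h\sigma,
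\]
and the iterates of $T$ satisfy $\dist(T^j(w),M)\le2^{-j}\dist(w,M)+2C_1h\sigma$ for all $j\ge1$.
\end{theorem}

Suppose that all points lie within $\delta$ of $M$ and that every ball of radius $h$ contains $O(N)$ of them. Then $h\sigma$ can be taken of order $h^\beta+\delta$, provided $\delta/h$ is small. Outliers force a larger $\sigma$ in (B2), but kernel PCA can itself remove them.

Given $b\ge1$, put $\sigma_j=2^{-j}c_0^2$. Let $J$ be the largest $j\ge0$ with $\sigma_j\ge4\sqrt b\,\vep/c_0$, assuming that there is one. \emph{Trimmed kernel PCA} runs in rounds $j=0,\dots,J$. In round $j$ it applies kernel PCA with cutoff $N\sigma_j^2$ to the remaining points. If $j<J$, it then discards the points with $\rho(y_i)>2C_1\sigma_j$. The output consists of the map $T$ of the last round and the corresponding set
\begin{equation}\label{e:Mhat}
\widehat M=\{w\in\bS:\rho(w)\le4C_1^2\sigma_J\}.
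\end{equation}

\begin{proposition}\label{p:trim}
There is $\delta_0>0$, depending only on $d$ and $L$, such that the following holds. Assume $h\le c_0$, \eqref{e:eps} and {\rm(B1)}. Suppose that every ball of radius $h$ contains at most $bN$ points, of which at most $\delta_0N$ are not accurate. Then no accurate point is discarded, and in every round $j$ the assumptions of Theorem \ref{t:smooth} hold with $\sigma=\sigma_j$ and $\eta=c_0$.
\end{proposition}

\begin{proof}
Put $A=\max\{1/\sigma_0,\,2C_1(2C_1+1)\}$ and $\delta_0=c_0^2/(16A^2)$. We show by induction that in round $j$ all accurate points remain, and all remaining points have $\bar e\le A\sigma_j$. This is clear for $j=0$. If it holds in round $j$, then (B1) holds. Since $\vep\le\sigma_j$, the sum in (B2) is at most
\[
4\vep^2bN+4A^2\sigma_j^2\delta_0N\le c_0^2N\sigma_j^2.
\]
So Theorem \ref{t:smooth}(i) applies. Accurate points have $\rho\le2C_1\sigma_j$ and are kept. Every point that is kept has $\bar e\le C_1(2C_1+1)\sigma_j\le A\sigma_{j+1}$.
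\end{proof}

By Theorem \ref{t:smooth}, the set $\widehat M$ then contains $M$. The iterated preimages of any $w$ with $e(w)\le c_0$ lie in $\widehat M$ from step $\lceil\log_2(1/\sigma_J)\rceil$ onwards.

\section{Applications to multivariate extremes}

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$. The extremal sample at level $u$ consists of the directions $\Theta_i=X_i/|X_i|$ with $|X_i|>u$. We denote its size by $k$.

\subsection{Regularly varying vectors}

Suppose that $X$ is regularly varying with angular measure $\Gamma$. Let $u=u_n\to\infty$ with $n\PP(|X|>u_n)\to\infty$, and let $\Gamma_n$ be the empirical distribution of the extremal sample. Given $k$, this sample is i.i.d.\ with a law converging weakly to $\Gamma$, and $k\to\infty$ in probability. Hence the Prokhorov distance $\Delta_n$ between $\Gamma_n$ and $\Gamma$ tends to zero in probability.

In this subsection $p\ge0$ is any real number. A measure $\Gamma_0$ is (Ahlfors) \emph{$p$-regular} if $L^{-1}r^p\le\Gamma_0(B(x,r))\le Lr^p$ for all $x$ in its support and all $0<r\le1$. Examples include finitely many atoms, the uniform measure on a finite union of faces of equal dimension, and Cantor-type measures. Put $a_h=h^p/(2^{p+1}L)$.

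\begin{theorem}\label{t:consistency}
Consider the Gaussian kernel in any of the following situations.

{\rm(i)} The measure $\Gamma$ is $p$-regular with support $S$. We take $\mu=\Gamma_n$ and $a=a_h$.

{\rm(ii)} We have $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ is $p$-regular with nonempty support $S$, and $\sup_v\Gamma_1(B(v,r))=o(r^p)$ as $r\to0$. We take $a=a_h$, and $\mu$ is the restriction of $\Gamma_n$ to the points $y$ with $\Gamma_n(B(y,2h))\ge a$.

{\rm(iii)} The measure $\Gamma$ is arbitrary, with support $S$. We take $a=1$. On each cube $Q$ of a grid of cubes of diameter $h/2$ we put $\mu=\Gamma_n/\max\{\Gamma_n(Q),\iota_n\}$, where $\iota_n\to0$ so slowly that $\Delta_n/\iota_n\to0$ in probability.

Let $\lambda=\theta a$ and $W$ be as in Theorem \ref{t:global}, independent of the sample. There is a choice of $\theta_0$, depending only on $d,p,L$ (only on $d$ in {\rm(iii)}), such that for every $\delta>0$,
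\[
\lim_{h\to0}\ \limsup_{n\to\infty}\ \PP\bigl(|T(W)-\pi_S(W)|>\delta\bigr)=0.
\]
\end{theorem}

\begin{proof}
Fix a small $h$. We first check that (A1)--(A3) hold with probability tending to one, with $b\ge3$ independent of $h$.

In (i) and (ii), once $\Delta_n$ is small enough, $\Gamma_n(B(v,h))\le\Gamma(B(v,2h))+\Delta_n\le Ca$ for all $v$. Also $\Gamma_n(B(x,h))\ge\Gamma(B(x,h/2))-\Delta_n\ge a$ for all $x\in S$. In (i), the mass in (A3) is at most $\Delta_n$. In (ii), every point of such a ball $B(x,h)$ is kept. A point $y$ with $\dist(y,S)>3h$ is removed, since $\Gamma_n(B(y,2h))\le\Gamma_1(B(y,3h))+\Delta_n<a$.

In (iii), every cube has $\mu$-mass at most one, which gives (A1). By compactness, $\inf_{x\in S}\Gamma(B(x,h/4))>0$. Thus, with probability tending to one, for every $x\in S$ some cube meeting $B(x,h/2)$ has $\Gamma_n$-mass at least $\iota_n$. This gives (A2). The mass in (A3) is at most $\Delta_n/\iota_n$ once $\Delta_n<h$.

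The convex, positively homogeneous function $w\mapsto\max_{x\in S}\langle w,x\rangle$ is differentiable at almost every $w\in\bS$. At such a point $\pi_S(w)$ is unique, so the compact sets
\[
\{v\in\bS:\dist(v,S)\le\sqrt h,\ |w-v|^2\le\dist(w,S)^2+\sqrt h\}
\]
decrease to $\{\pi_S(w)\}$ as $h\to0$. Apply Theorem \ref{t:global} conditionally on the sample, with $t=h^{-1/2}$.
\end{proof}

Part (i) concerns kernel PCA on the unaltered extremal sample. Part (ii) covers the contaminated linear factor model ($p=0$) and the contaminated circle ($p=1$) of \citet{ADS}. The proof uses only $\Delta_n\to0$, so it also applies to time series for which $\Gamma_n$ is consistent.

\subsection{A contaminated manifold model}

Let $p$ again be an integer with $1\le p\le d-2$, and let $1/L\le\alpha\le L$ and $M\in\mathcal M_\beta$. Consider
\begin{equation}\label{e:model}
X=ZU+Z'U'+\xi,
\end{equation}
where $Z,Z'\ge0$, $U\in M$ and $U'\in\bS$ are independent. The perturbation $\xi$ satisfies $|\xi|\le1$ and may depend on the other variables in any way. For all $z\ge1$, $0<r\le1$, $x\in M$ and $v\in\RR^d$ we assume
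\begin{gather*}
L^{-1}z^{-\alpha}\le\PP(Z>z)\le Lz^{-\alpha},\qquad \PP(Z'>z)\le Lz^{-\alpha},\\
\PP(U\in B(x,r))\ge L^{-1}r^p,\qquad \PP(U\in B(v,r))\le Lr^p,\\
\PP(U'\in B(v,r))\le Lr^{p+1}.
\end{gather*}
Denote this class of models by $\mathcal P(\alpha,\beta)$.

If $Z$ and $Z'$ have asymptotically Pareto tails of index $\alpha$, the angular measure is a mixture of the laws of $U$ and $U'$. The contamination can then account for most of the extremes. The circle example of \citet{ADS} has the form \eqref{e:model} with $\alpha=p=1$ and $\xi=0$, because the norm and the direction of a standard normal vector are independent. For the same reason, $Z'U'$ may be standard Gaussian noise.

We apply trimmed kernel PCA to the extremal sample at level $u$, with
\begin{equation}\label{e:tuning}
\begin{gathered}
h=\max\bigl\{u^{-1/2},\,C_2\Lambda(\log n/k)^{1/p}\bigr\},\qquad N=c_1k(h/\Lambda)^p,\\
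b=C_3\Lambda^p,\qquad \vep=C_4\Lambda^{pL}/(uh).
\end{gathered}
\end{equation}
Here $\Lambda=1$ for the band-limited kernel and $\Lambda=C_5\sqrt{\log n}$ for the Gaussian kernel. Neither $\alpha$ nor $\beta$ appears in these choices. Write $T_u$ and $\widehat M_u$ for the output, and put $\gamma_n=C_6\Lambda^{p(L+1/2)}$. Thus $\gamma_n$ is a constant for the band-limited kernel and a multiple of a power of $\log n$ for the Gaussian kernel.

To select the level, let $\mathcal U$ be the set of powers of two in $[e^{\sqrt{\log n}},n^L]$ for which $\widehat M_u$ is defined and nonempty. Let $\hat u$ be the largest $u\in\mathcal U$ such that $d_H(\widehat M_u,\widehat M_{u'})\le2\gamma_n/u'$ for all $u'\le u$ in $\mathcal U$.

\begin{theorem}\label{t:upper}
There are constants $c_1,C_2,\dots,C_6,n_0$, depending only on $d$ and $L$, such that the following holds for $n\ge n_0$, all $\alpha\in[1/L,L]$ and $\beta\in[2,L]$, and every model in $\mathcal P(\alpha,\beta)$.

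{\rm(i)} Let $e^{\sqrt{\log n}}\le u\le1/r_n$. With probability at least $1-n^{-2}$ we have $d_H(\widehat M_u,M)\le\gamma_n/u$ and
\[
\dist(T_u^j(w),M)\le2^{-j}\dist(w,M)+\gamma_n/u
\]
for all $j\ge1$ and all $w\in\bS$ with $\dist(w,M)\le c_0h$. In particular, $u=1/r_n$ gives accuracy $\gamma_nr_n$.

{\rm(ii)} With probability at least $1-1/n$, we have $d_H(\widehat M_{\hat u},M)\le6\gamma_nr_n$.
\end{theorem}

No procedure improves on $r_n$, even if it uses all $n$ observations and knows $\alpha$ and $\beta$.

\begin{theorem}\label{t:lower}
Let $\alpha>0$ and $\beta\ge2$, and let $L$ be large enough in terms of $\alpha,\beta,d$. There is $c>0$ such that
\[
\lim_{n\to\infty}\ \inf_{\widetilde M}\ \sup_{\mathcal P(\alpha,\beta)}\PP\bigl(d_H(\widetilde M,M)\ge cr_n\bigr)=1,
\]
where the infimum is over all estimators based on $X_1,\dots,X_n$. If $\alpha<2$, this remains true in the subclass where $\xi=0$ and $Z'U'$ is standard Gaussian.
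\end{theorem}

For $\alpha\ge2$ the lower bound uses the dependent perturbation $\xi$. We make no optimality claim in that range for the smaller class with $\xi=0$.

\section{Computational considerations}

For the counting measure, let $(\lambda_j,\mathbf v_j)$ be the eigenvalues and orthonormal eigenvectors of the matrix $\{\kappa(y_i,y_l)\}_{i,l\le k}$, and let $\mathbf k(w)=\{\kappa(w,y_i)\}_{i\le k}$. Then
\[
(P\phi(w))(v)=\sum_{j:\,\lambda_j>\lambda}\lambda_j^{-1}\langle\mathbf v_j,\mathbf k(w)\rangle\langle\mathbf v_j,\mathbf k(v)\rangle,
\]
and $\rho(w)^2=1-(P\phi(w))(w)$. At each level, trimming requires $O(\log n)$ eigendecompositions and no preimages. At the optimal level, $k$ is of order $n^{p/(\alpha\beta+p)}$ up to logarithms.

Our statements about $T$ concern global solutions of \eqref{e:T}; we do not analyze a numerical optimizer. The tuning in \eqref{e:tuning} requires $p$ and the bound $L$, and its constants have not been optimized.

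\section*{Appendix}

\subsection*{Proof of Theorem \ref{t:global}}

Constants depend only on $b$ and $d$. Dividing $\mu$ by $a$, we may assume $a=1$. By (A1), $\mu(\bS)\le Ch^{-d}$, and for some $C_0\ge1$,
\begin{equation}\label{e:schur}
\sup_v\int\kappa(v,y)^{1/2}\mu(dy)\le C_0.
\end{equation}
The operator $\mathscr C$ has the same nonzero spectrum as the integral operator with kernel $\kappa$ on $L^2(\mu)$. Schur's test therefore gives $\|\mathscr C\|\le C_0$.

Put $F(w)=\int e^{\langle w,y\rangle/h^2}\mu(dy)$, and define
\[
\mu_w(dy)=F(w)^{-1}e^{\langle w,y\rangle/h^2}\mu(dy),\qquad g_w=\int\phi(y)\,\mu_w(dy).
\]
Then $\|g_w\|\le1$. On the sphere, $\kappa(w,y)=e^{(\langle w,y\rangle-1)/h^2}$, so $\mathscr C\phi(w)$ is a positive multiple of $g_w$. Consequently $T(w)$ maximizes
\[
f_w=\psi(\mathscr C)g_w,\qquad \psi(x)=x^{-1}\one(x>\theta).
\]
For the eigenvalue-weighted version, take $\psi(x)=\one(x>\theta)$; nothing else changes.

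\emph{Step 1: for most $w$, the measure $\mu_w$ is concentrated at scale $h$.} Let $H(w)=\max_{x\in S}\langle w,x\rangle$ and
\[
G_w=\{y\in\bS:\dist(y,S)\le bh,\ \langle w,y\rangle\ge H(w)-2h\}.
\]
By (A2), $F(w)\ge e^{(H(w)-h)/h^2}$ and $F(w)\ge e^{-1/h^2}$. Together with (A3), this gives
\begin{equation}\label{e:G}
\mu_w(G_w^c)\le e^{-1/h^2}+Ch^{-d}e^{-1/h}\le Ch^2.
\end{equation}
Let $m_w$ and $V(w)$ be the mean and the total variance, under $\mu_w$, of the component of $y$ orthogonal to $w$. The gradient of $\log F$ is $h^{-2}$ times the mean of $\mu_w$, and its Hessian is $h^{-4}$ times the covariance matrix. Hence the spherical Laplacian is
\[
\Delta_{\bS}\log F(w)=h^{-4}V(w)-(d-1)h^{-2}\int\langle w,y\rangle\,\mu_w(dy).
\]
The left side integrates to zero over $\bS$, so $\E V(W)\le(d-1)h^2$.

Put $y_w=m_w+H(w)w$ and $D(w)=\int|y-y_w|^2\mu_w(dy)$. On $G_w$ we have $|\langle w,y\rangle-H(w)|\le(b+2)h$. Thus \eqref{e:G} gives $D(w)\le V(w)+Ch^2$, and $\E D(W)\le Ch^2$.

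Let $K$ be an integer with $K_0\le K\le1/h$, where $K_0$ is a large constant, and put $r=K^{1/(5d)}$. Outside an event of probability $Cr^{-2}$,
\begin{equation}\label{e:D}
D(W)\le r^2h^2/4.
\end{equation}
Fix a value $w$ of $W$ satisfying \eqref{e:D}. Markov's inequality and \eqref{e:G} yield
\begin{equation}\label{e:half}
\mu_w\bigl(G_w\cap B(y_w,rh)\bigr)\ge1/2.
\end{equation}

\emph{Step 2: a lower bound on the maximum of $f_w$.} Partition $\RR^d$ into cubes $Q$ of side $h$, and put $\Sigma=\sum_Q\mu_w(Q\cap G_w)^2$. By \eqref{e:half} and the Cauchy--Schwarz inequality, $\Sigma\ge cr^{-d}=cK^{-1/5}$. Since $\mu_w(G_w^c)\le CK^{-2}$, the Gaussian decay of $\kappa$ gives
\[
\|g_w\|^2=\iint\kappa\,d\mu_w\,d\mu_w\le C\sum_Q\mu_w(Q)^2\le C\bigl(\Sigma+2\mu_w(G_w^c)\bigr)\le C\Sigma.
\]
By (A2), each cube meeting $G_w$ is within distance $bh$ of a ball of radius $h$ and $\mu$-mass at least one. Since $\kappa$ is positive,
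\[
\langle\mathscr Cg_w,g_w\rangle=\int g_w^2\,d\mu\ge\sum_Q\int\Bigl(\int_{Q\cap G_w}\kappa(z,y)\mu_w(dy)\Bigr)^2\mu(dz)\ge c\Sigma.
\]
We can therefore fix $\theta_0\le1$, depending only on $b$ and $d$, such that $\langle\mathscr Cg_w,g_w\rangle\ge2\theta_0\|g_w\|^2$. On the other hand, $\langle\mathscr Cg_w,g_w\rangle\le C_0\|Pg_w\|^2+\theta_0\|g_w\|^2$. It follows that $\|Pg_w\|^2\ge c\Sigma$, and so
\begin{equation}\label{e:near}
\max_{\bS}f_w\ge\int f_w\,d\mu_w=\langle\psi(\mathscr C)g_w,g_w\rangle\ge\frac{\|Pg_w\|^2}{C_0}\ge cK^{-1/5}.
\end{equation}

\emph{Step 3: approximation of $\psi$ by a polynomial.} The Jackson kernel provides a random variable $\tau\in[-\pi,\pi]$ with $\E|\tau|\le C/K$, whose density is an even trigonometric polynomial of degree at most $K$. Put $x(s)=C_0(1+\cos s)/2$. Then $\E_\tau\psi(x(s+\tau))=q(x(s))$ for a polynomial $q$ of degree at most $K$, and $0\le q\le C$ on $[0,C_0]$. We have
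\[
|\psi(x')-\psi(x)|\le C|x'-x|+C\one(|x'-x|\ge|x-\theta|).
\]
Markov's inequality thus gives $|q(x)-\psi(x)|\le C/(1+K|x-\theta|)$ on $[0,C_0]$. The average over $\theta$ of the square of this bound is at most $C/K$, uniformly in $x$. By the spectral theorem, $\E_\theta\|(\psi-q)(\mathscr C)g_w\|^2\le C/K$. Hence, outside an event of probability $CK^{-1/2}$,
\begin{equation}\label{e:poly}
\|(\psi-q)(\mathscr C)g_w\|\le K^{-1/4}.
\end{equation}

\emph{Step 4: $f_w$ is small away from $y_w$.} The squared lengths of $j+1$ steps leading from $y$ to $v$ sum to at least $|y-v|^2/(j+1)$. Splitting each kernel into two square roots and using \eqref{e:schur}, we get
\begin{align*}
0\le\langle\mathscr C^j\phi(y),\phi(v)\rangle&=\int\kappa(y,z_1)\cdots\kappa(z_j,v)\,\mu(dz_1)\cdots\mu(dz_j)\\
&\le C_0^j\exp\Bigl(-\frac{|y-v|^2}{4(j+1)h^2}\Bigr).
\end{align*}
Expanding $q$ in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C^K$. So there is $C'$ such that $|\langle q(\mathscr C)\phi(y),\phi(v)\rangle|\le e^{-K}$ whenever $|y-v|\ge C'Kh$. For all $y$ and $v$ this quantity is at most $C$.

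If $|v-y_w|\ge2C'Kh$, integration against $\mu_w$ together with \eqref{e:D} and \eqref{e:poly} gives
\[
f_w(v)\le K^{-1/4}+e^{-K}+Cr^2K^{-2}.
\]
For $K_0$ large this is smaller than the bound in \eqref{e:near}. Therefore $|T(w)-y_w|<2C'Kh$.

By \eqref{e:half}, $T(w)$ is within $CKh$ of a point of $G_w$. Also $|w-v|^2-\dist(w,S)^2=2(H(w)-\langle w,v\rangle)$ for $v\in\bS$. So both conclusions hold with $t=C''K$, for a constant $C''\ge4$. The exceptional probability is at most $CK^{-2/(5d)}$. Given $t$, take $K=\lfloor t/C''\rfloor$. If $K<K_0$, the theorem holds after enlarging $C$. If $K>1/h$, then $th\ge4$ and there is nothing to prove. \hfill$\Box$

\subsection*{Proof of Theorem \ref{t:smooth}}

Constants depend only on $d$ and $L$. They do not depend on $c_0$, which is chosen small at the end. Conditions (B1) and (B2) imply $\vep\le\sigma$.

For $x\in M$, let $\Pi$ be the projection onto the normal space at $x$. Let $q_x$ be the Taylor polynomial of $g_x$ of degree $\ell$, composed with the projection onto the tangent space. The function $y\mapsto\Pi(y-x)-q_x(y-x)$ is $C$-Lipschitz on the unit ball. On $M$ its norm is at most $C|y-x|^\beta$, by Taylor's theorem near $x$ and by boundedness elsewhere.

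\emph{From now on we measure lengths in units of $h$}, so that the bandwidth is one. The polynomial becomes $q(z)=q_x(hz)/h$. It has no constant or linear terms, and its coefficients are $O(h)$. For $y$ on the sphere and $z=y-x$, we have $e(y)\le|z|$ and $|\pi_M(y)-x|\le2|z|$. Comparing $y$ with $\pi_M(y)$ gives
\begin{equation}\label{e:taylor}
|\Pi z-q(z)|\le C\bigl(e(y)+h^{\beta-1}|z|^\beta\bigr)\le C(\vep+\bar e(y))(1+|z|)^\beta.
\end{equation}

\emph{Step 1: a Bernstein inequality on $M$.} Let $f\in\cH$ have $\|f\|\le1$ and frequencies in $\{|\omega|\le\Lambda\}$, and put $m=\max_M|f|$. We claim that for each $x\in M$ and each unit tangent vector $\tau$ at $x$,
\begin{equation}\label{e:bern}
|\partial_\tau f(x)|\le C\Lambda(m+\vep).
\end{equation}
Summing over multi-indices $a$, define
\[
G(s)=\sum_{|a|<\ell}\frac{1}{a!}\,\partial^af(x+s\tau)\,q(s\tau)^a,\qquad s\in\RR.
\]
Then $G'(0)=\partial_\tau f(x)$. By (K1), $G(s)$ differs from $f(x+s\tau+q(s\tau))$ by at most $Ch^\ell(1+|s|)^{\ell^2}$. For $|s|\le1/(Lh)$, the point $x+s\tau+q(s\tau)$ is within $Ch^{\beta-1}|s|^\beta$ of $M$. Since $\ell\ge\beta-1$, we obtain
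\begin{equation}\label{e:Gbound}
|G(s)|\le m+Ch^{\beta-1}(1+|s|)^{\ell^2+\beta}.
\end{equation}
This also holds for $|s|>1/(Lh)$, because $|G(s)|\le C(1+|s|)^{\ell^2}$ for all $s$.

Fix a Schwartz function $\chi$ with $\int\chi(s)e^{i\zeta s}ds=i\zeta$ for $|\zeta|\le2$. The identity
\[
G'(0)=\Lambda\int\chi(s)G(s/\Lambda)\,ds
\]
holds for the functions $e^{i\zeta s}$ with $|\zeta|<2\Lambda$. Differentiating in $\zeta$ extends it to their products with polynomials, and Fubini's theorem extends it to our function $G$. Inserting \eqref{e:Gbound} and using $\Lambda\ge1$ proves \eqref{e:bern}.

\emph{Step 2: $\rho\le C\sigma$ on $M$.} Let $\|f_0\|=1$ and $Pf_0=0$. Obtain $f$ from $f_0$ by deleting the frequencies $|\omega|>\Lambda$. Then $\|f\|\le1$, and $|f-f_0|\le\vep$ everywhere by \eqref{e:eps}. Let $m=\max_M|f|$ be attained at $x_*$.

By \eqref{e:basic}, $\sum_if_0(y_i)^2\le N\sigma^2$. So by (B1), some accurate point $y_i\in B(x_*,c_0/\Lambda)$ has $|f_0(y_i)|\le\sigma$. By (K1), $|f(\pi_M(y_i))|\le\sigma+C\vep$. The chart at $x_*$ joins $x_*$ to $\pi_M(y_i)$ by a curve in $M$ of length at most $Cc_0/\Lambda$. Hence \eqref{e:bern} gives
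\[
m\le\sigma+C\vep+Cc_0(m+\vep).
\]
For small $c_0$ it follows that $\max_M|f_0|\le C\sigma$. If $x\in M$ and $\rho(x)>0$, apply this to $f_0=(I-P)\phi(x)/\rho(x)$, for which $f_0(x)=\rho(x)$. This proves $\rho\le C\sigma$ on $M$. Since $\phi$ is Lipschitz, the first inequality in (i) follows.

\emph{Step 3: $P$ nearly annihilates normal derivatives.} Summing (B2) over a lattice of unit balls and using \eqref{e:basic} shows that, for any $v\in\RR^d$ and $f\in\cH$,
\begin{equation}\label{e:small}
|f(y_i)|\le A\,\frac{\vep+\bar e(y_i)}{(1+|y_i-v|)^{d}}\ \text{ for all } i
\quad\Longrightarrow\quad \|Pf\|\le CA\eta.
\end{equation}
Let $\nu$ be a unit normal vector at $x\in M$. As a function of $z=y-x$, the element $\partial_\nu\phi(x)$ equals $\langle\nu,z\rangle R_1(z)$. Since $q(0)=0$, the function $\langle\nu,q(z)\rangle R_1(z)$ is a linear combination of functions $z^a\partial_jR(z)$ with coefficients $O(h)$. By (K2), its norm is at most $Ch$. The difference $\langle\nu,z-q(z)\rangle R_1(z)$ satisfies the premise of \eqref{e:small} with $v=x$ and $A=C$, by \eqref{e:taylor}. Therefore
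\begin{equation}\label{e:normal}
\|P\partial_\nu\phi(x)\|\le C(\eta+h).
\end{equation}

\emph{Step 4: the second inequality in} (i). Let $e=e(w)>0$, $\bar e=e\wedge1$ and $x=\pi_M(w)$. Then $w=x+e\nu$ for a unit normal vector $\nu$, and
\begin{equation}\label{e:expand}
\|\phi(w)-\phi(x)-e\,\partial_\nu\phi(x)\|\le Ce^2.
\end{equation}
For small $c_0$, Step 2, (K1) and \eqref{e:normal} give $\rho(w)\ge ce-Ce^2-C\sigma$. This proves the inequality for $e\le e_0$, where $e_0\in(0,1)$ is a constant.

For $e>e_0$, write $z=y-x$ and $z'=y-w$. The polynomial $q$ depends only on tangential coordinates, so $q(z)=q(z')$. Define
\[
f(y)=e^{-1}\langle\nu,z-q(z)\rangle R(z')=\bigl(1+e^{-1}\langle\nu,z'-q(z')\rangle\bigr)R(z').
\]
The second expression and (K2) show that $f(w)=1$ and $\|f\|\le C/\bar e$. The premise of \eqref{e:small} holds with $v=w$ and $A=C/\bar e$. For points with $e(y_i)\ge1$, this follows from the second expression. For the other points we have $e\le1+|z'|$ and hence $|z|\le1+2|z'|$, so it follows from the first expression and \eqref{e:taylor}. Consequently
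\[
1=\langle f,\phi(w)\rangle\le\|Pf\|+\|f\|\rho(w)\le C(\eta+\rho(w))/\bar e.
\]
If $c_0$ is so small that $C\eta\le e_0/2$, this gives $\bar e\le2C\rho(w)$.

\emph{Step 5: proof of} (ii). Let $e=e(w)\le c_0$ and $x=\pi_M(w)$. Step 2, \eqref{e:normal} and \eqref{e:expand} give
\[
\|P\phi(w)-\phi(x)\|\le C\{(\eta+h+e)e+\sigma\}.
\]
The point $x$ is a competitor in \eqref{e:T}, so $\|\phi(T(w))-\phi(x)\|$ is at most twice this bound. For small $c_0$, (K1) converts this into $|T(w)-x|\le C_1\{(\eta+h+e)e+\sigma\}$. In the original units this is the first assertion.

Finally, decrease $c_0$ so that $6C_1c_0\le1$. Then $e(T(w))\le e/2+C_1\sigma\le c_0$, and the bound on the iterates follows by induction. \hfill$\Box$

\subsection*{Proof of Theorem \ref{t:upper}}

Constants depend only on $d$ and $L$. Write $\Theta=X/|X|$.

\emph{Step 1: probabilities of small balls.} On the event $|X|>u$,
\begin{equation}\label{e:angle}
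|\Theta-U|\le2|X-ZU|/|X|\le2(Z'+1)/u.
\end{equation}
Choose a constant $t_0\ge1$ with $\PP(Z'\le t_0)\ge1/2$. We claim that for large $u$, $u^{-3/4}\le r\le1$, $x\in M$, $v\in\RR^d$ and $t\ge1$,
\begin{align}
\PP(|X|>u,\ \Theta\in B(x,r),\ Z'\le t_0)&\ge cu^{-\alpha}r^p,\label{e:p1}\\
\PP(|X|>u,\ \Theta\in B(v,r))&\le Cu^{-\alpha}r^p,\label{e:p2}\\
\PP(|X|>u,\ \Theta\in B(v,r),\ Z'>t)&\le Cu^{-\alpha}r^p(t^{-\alpha}+r^{1/2}).\label{e:p3}
\end{align}
By \eqref{e:angle}, the event in \eqref{e:p1} contains $\{Z>2u,\ Z'\le t_0,\ U\in B(x,r/2)\}$. This proves \eqref{e:p1}.

For the upper bounds we may take $v\in\bS$ after doubling the radius. On the events in question, $ZU+Z'U'$ lies within $2r|X|+1\le3r|X|$ of the line $\RR v$, and $|X|\le2(Z+Z')$. There are two cases.

If $Z'\le Z/2$, then $Z>u/3$, and $U$ lies within $9r$ of the line $\RR v-(Z'/Z)U'$. This line passes within $1/2$ of the origin, so the unit vectors within $9r$ of it are covered by $C$ balls of radius $r$. Conditioning on $(Z,Z',U')$ bounds the probability by $Cu^{-\alpha}r^p$. In \eqref{e:p3} there is the additional factor $\PP(Z'>t)$.

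If $Z'>Z/2$, then $Z'>u/6$, and $U'$ lies within $18r$ of the line $\RR v-(Z/Z')U$. This determines the component of $U'$ orthogonal to $v$ up to $O(r)$. It therefore determines the component along $v$ up to its sign and $O(r^{1/2})$. So $U'$ lies in a union of $Cr^{-1/2}$ balls of radius $r$. Conditioning on $(Z,Z',U)$ bounds the probability by $Cu^{-\alpha}r^{p+1/2}$. This proves \eqref{e:p2} and \eqref{e:p3}.

\emph{Step 2: counts.} Put $t=A\Lambda^{pL}$, with a constant $A\ge t_0$ to be chosen. Since $u\le1/r_n\le n^L$, there is a family of at most $n^C$ balls that approximates every ball above from inside and from outside, with comparable radii. Apply Chernoff's bounds to this family. With probability at least $1-n^{-2}$, the following holds simultaneously for all $x,v$ and $4u^{-3/4}\le r\le1$. The number of observations in the event \eqref{e:p1} is at least $cnu^{-\alpha}r^p-C\log n$. The numbers in the events \eqref{e:p2} and \eqref{e:p3} are at most $Cn$ times the respective bounds, plus $C\log n$. These constants do not depend on $A$. We work on this event.

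By \eqref{e:rate}, $nu^{-\alpha}\ge nr_n^\alpha=r_n^{-p/\beta}\log n$. Hence $k$ is comparable to $nu^{-\alpha}$, and $(\log n/k)^{\beta/p}\le Cr_n\le C/u$. It follows that
\begin{equation}\label{e:h}
u^{-1/2}\le h\le CC_2\Lambda u^{-1/\beta},\qquad k(h/\Lambda)^p\ge C_2^p\log n.
\end{equation}
As $u\ge e^{\sqrt{\log n}}$, both $h$ and $1/(uh)$ tend to zero faster than any power of $1/\log n$. For large $n$, the radii $h$ and $c_0h/\Lambda$ lie in $[4u^{-3/4},1]$.

Choose $c_1$ small, then $C_3$ large. For all large $C_2$, every ball $B(x,c_0h/\Lambda)$ with $x\in M$ contains at least $N$ extremes with $Z'\le t_0$, and every ball of radius $h$ contains at most $bN$ extremes. Among the latter, the number with $Z'>t$ is at most
\[
CN\bigl\{\Lambda^p(t^{-\alpha}+h^{1/2})+C_2^{-p}\bigr\}\le CN\bigl\{A^{-1/L}+\Lambda^ph^{1/2}+C_2^{-p}\bigr\}.
\]
This is at most $\delta_0N$ if $A$ and $C_2$, and then $n$, are large enough.

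Next choose $C_4\ge1$ so that $h\vep\ge2(t+1)/u$ and $h\vep\ge h^\beta$, which is possible by \eqref{e:h}. By \eqref{e:angle}, all extremes with $Z'\le t$ are then accurate. Since $\vep\ge1/u\ge n^{-L}$, a large $C_5$ ensures \eqref{e:eps} for the Gaussian kernel. Finally $\sqrt b\,\vep\to0$, so $J$ exists and $\sigma_J\to0$.

\emph{Step 3: conclusion.} Proposition \ref{p:trim} applies, and
\[
h\sigma_J\le8\sqrt b\,h\vep/c_0\le C\Lambda^{p(L+1/2)}/u.
\]
By Theorem \ref{t:smooth}(i) and \eqref{e:Mhat}, $M\subset\widehat M_u$, and every $w\in\widehat M_u$ has $\bar e(w)\le C\sigma_J<1$. Hence $\dist(w,M)\le Ch\sigma_J$ on $\widehat M_u$. Together with Theorem \ref{t:smooth}(ii), this proves (i) for large $C_6$.

With probability at least $1-1/n$, part (i) holds at all the $O(\log n)$ powers of two in its range. Let $u_*\ge1/(2r_n)$ be the largest of them. By the triangle inequality, $u_*$ passes the test defining $\hat u$. Thus $\hat u\ge u_*$, and
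\[
d_H(\widehat M_{\hat u},M)\le d_H(\widehat M_{\hat u},\widehat M_{u_*})+d_H(\widehat M_{u_*},M)\le3\gamma_n/u_*\le6\gamma_nr_n.
\]
This proves (ii). \hfill$\Box$

\subsection*{Proof of Theorem \ref{t:lower}}

Let $M_0$ be the unit sphere of the first $p+1$ coordinates, and let $\mathbf e_d$ be the last coordinate vector. Put $h=c_*(\log n/n)^{1/(\alpha\beta+p)}$ and $\delta=h^\beta$, with a small constant $c_*$. Choose points $x_1,\dots,x_I\in M_0$ at mutual distances at least $3h$, with $I\ge ch^{-p}$. Let $0\le\chi\le1$ be smooth and supported in the unit ball, with $\chi(0)=1$. For $\zeta\in\{0,1\}^I$ and $x\in M_0$, put
\[
g_\zeta(x)=\delta\sum_{j=1}^I\zeta_j\,\chi\Bigl(\frac{x-x_j}h\Bigr),\qquad
\Phi_\zeta(x)=\sqrt{1-g_\zeta(x)^2}\,x+g_\zeta(x)\mathbf e_d.
\]
The maps $\Phi_\zeta$ have uniformly bounded H\"older norms of order $\beta$, and converge uniformly in $C^1$ to the inclusion map. By the inverse function theorem, $M_\zeta=\Phi_\zeta(M_0)$ belongs to $\mathcal M_\beta$ for large $L$ and $n$.

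We have $|\Phi_\zeta(x)-x|\le2\delta$. Suppose $\zeta_j=1$ and $\zeta'_j=0$. Then $|\Phi_\zeta(x_j)-\Phi_{\zeta'}(x)|\ge\delta$ for all $x\in M_0$. For $|x-x_j|\le h$ this follows from the last coordinate, and otherwise from $h-4\delta\ge\delta$. So the manifolds $M_\zeta$ are $\delta$-separated, and an estimator with error less than $\delta/2$ identifies $\zeta$.

Let $V$ be uniform on $M_0$, let $U=\Phi_\zeta(V)$, and let $Z$ be independent of $V$ with $\PP(Z>z)=z^{-\alpha}$ for $z\ge1$. Consider two families of models:
\begin{itemize}
\item[(a)] $Z'=0$ and $\xi=Z(V-U)\one(2\delta Z\le1)$, for any $\alpha$;
\item[(b)] $\xi=0$ and $Z'U'$ is standard Gaussian, for $\alpha<2$.
\end{itemize}
With $U'$ uniform on $\bS$, both lie in $\mathcal P(\alpha,\beta)$ for large $L$.

Give $\zeta$ the uniform prior, and reveal all pairs $(Z_i,V_i)$ to the statistician. Given these pairs, $X_i$ depends on $\zeta_j$ only if $V_i\in B(x_j,h)$. The problem therefore splits into $I$ independent binary tests. The Bayes error of each test is at least one quarter of its squared Hellinger affinity. For the $j$th test, this squared affinity is at least
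\[
A_j=\prod_{i:\,V_i\in B(x_j,h)}a(Z_i),
\]
where $a(z)=\one(2\delta z\le1)$ in (a), and $a(z)=e^{-\delta^2z^2}$ in (b). Indeed, in (a) we have $X_i=Z_iV_i$ when $2\delta Z_i\le1$. In (b), the two Gaussian means differ by at most $2\delta Z_i$. Hence the probability of identifying $\zeta$ is at most
\begin{equation}\label{e:success}
\E\prod_{j=1}^I(1-A_j/4)\le\E\exp\Bigl(-\frac14\sum_{j=1}^IA_j\Bigr).
\end{equation}

In both cases $1-\E a(Z)\le C\delta^\alpha$; in (b) this uses $\alpha<2$. Thus
\[
q_n:=\PP(V\in B(x_1,h))\,(1-\E a(Z))\le Cc_*^{\alpha\beta+p}\,\frac{\log n}n.
\]
We have $\E A_j=(1-q_n)^n$. Since $I$ grows at least like a fixed power of $n$, a small $c_*$ gives $\E\sum_jA_j\to\infty$. For $j\ne l$ the balls are disjoint, so $\E A_jA_l=(1-2q_n)^n\le\E A_j\,\E A_l$. As $0\le A_j\le1$, the variance of $\sum_jA_j$ is at most its mean. Hence $\sum_jA_j\to\infty$ in probability, and \eqref{e:success} tends to zero. Since $\delta=c_*^\beta r_n$, the theorem follows. \hfill$\Box$

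\end{document}
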